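# The Exact Worst-Case Rate of the Oracle-Structured Minimization Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The oracle-structured minimization method (OSMM) of Shen, Ali, and Boyd is a variable metric bundle method for composite convex problems. They prove convergence, with no rate, for any bounded sequence of curvature estimates, provided the sublevel sets are compact and the trust parameter can become large enough. We remove both conditions and find the worst-case rate. If the metrics have condition number at most $\kappa$ and the line search parameter is $\alpha$, the suboptimality after $N$ iterations is $O(N^{-\gamma})$, where
$$
\gamma=\frac{\alpha\sqrt\kappa}{\alpha\sqrt\kappa+(\sqrt\kappa-1)^2}.
$$
The constant involves the initial distance to a solution, but neither the dimension nor the size of a sublevel set. Examples show that the exponent is exact, for every bundle memory. For nonincreasing bounds $\kappa_k$ on the condition numbers, the worst-case rate is $1/N$ if and only if $\sum_k(\kappa_k-1)^2/k<\infty$. Earlier results of this type require $\sum_k(\kappa_k-1)<\infty$. Adding a vanishing quadratic term restores the rate $1/N$ for all bounded metrics.

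**Keywords:** Composite convex optimization · Variable metric methods · Bundle methods · Worst-case analysis

## 1 Introduction

Many algorithms for composite convex minimization step toward the minimizer of a model of the objective plus a quadratic form. The quadratic form, or *metric*, is meant to capture curvature. With a fixed metric, the suboptimality after $N$ iterations is of order $1/N$, with a constant governed by the distance from the starting point to a solution. With a changing metric, the iterates can drift away from the solution while the objective falls, and the usual argument breaks down.

We determine how much is lost. We work with OSMM [1], whose convergence theorem allows the metric to change arbitrarily from one iteration to the next.

### 1.1 The composite problem

The objective is $h=f+g$ on $\mathbf R^n$, with optimal value $h^\star=\inf h$. The function $f$ is available through its values and gradients, and $g$ through convex subproblems that contain it. Unmarked norms are Euclidean or spectral, and $\|x\|_Q^2=x^TQx$.

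**Assumptions.** The following hold throughout.

- The function $f$ is convex, with $L$-Lipschitz gradient on an open convex set $\Omega$, and equals $+\infty$ elsewhere.
- The function $g:\mathbf R^n\to\mathbf R\cup\{\infty\}$ is closed and convex.
- The sublevel sets of $h$ are closed.

We number the iterates from the first one with finite objective value, so $h(x^0)<\infty$. The sublevel sets may be unbounded, and the infimum need not be attained.

### 1.2 Convergence guarantees

**The known theorem.** Shen, Ali, and Boyd [1, §3.1] show that $h(x^k)\to h^\star$ and that the tentative steps tend to zero. They assume in addition that the sublevel sets are compact and the curvature estimates are bounded. Their proof also uses the condition $\mu_{\max}\tau_{\min}>2L/(1-\alpha)$ on the algorithm parameters [1, §A.3].

**Contribution.** Theorem 1 is an explicit bound on the suboptimality of every run of OSMM, and uses none of these three extra assumptions. It implies the theorem of [1], along with the rates in the abstract. Theorem 2 shows that the bound is attained within a factor $25/\alpha$, for every horizon, memory, and nonincreasing sequence of condition number bounds. Theorem 3 gives the worst case, up to constants, as a joint function of the horizon, the condition numbers, and the sublevel set radius. Theorem 4 shows how a small change to the method avoids the slowdown.

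Our examples use curvature estimates of rank at most one, which the theorem of [1] allows. They are not generated by the quasi-Newton update [8] used in the software of [1], and we leave open whether that particular update has a better worst case.

## 2 Oracle-structured minimization method

This section recalls the method and records the facts about one iteration that we need.

### 2.1 Tentative update

Iteration $k$ uses a closed convex minorant $l_k\le f$ with $l_k(x^k)=f(x^k)$. The standard choice, with memory $M\ge1$, is
$$
l_k(x)=\max_{\max\{0,k-M+1\}\le j\le k}\left(f(x^j)+\nabla f(x^j)^T(x-x^j)\right). \tag{1}
$$
It also uses the metric $B_k=H_k+\lambda_kI$, where $H_k\succeq0$ is a curvature estimate and $\lambda_k>0$ is a trust parameter. The tentative iterate is
$$
x^{k+1/2}=\operatorname*{argmin}_x\left(l_k(x)+g(x)+\tfrac12\|x-x^k\|_{B_k}^2\right).
$$
We write
$$
v^k=x^{k+1/2}-x^k,\qquad q^k=-B_kv^k,\qquad W_k=\|v^k\|_{B_k}^2,\qquad m_k=(l_k+g)(x^{k+1/2}).
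$$
The tentative iterate is characterized by $q^k\in\partial(l_k+g)(x^{k+1/2})$.

### 2.2 Line search

Fix $\alpha,\beta\in(0,1)$. The new iterate is $x^{k+1}=x^k+t_kv^k$, where $t_k$ is the largest $t\in\{1,\beta,\beta^2,\ldots\}$ with
$$
\phi_k(t):=f(x^k+tv^k)+t\,g(x^{k+1/2})+(1-t)g(x^k)\le h(x^k)-\frac{\alpha t}{2}W_k. \tag{2}
$$
We denote the decrease by $\delta_k=h(x^k)-h(x^{k+1})$.

### 2.3 Trust parameter

In [1], $\lambda_k=\mu_k(\operatorname{Tr}H_k/n+\tau_{\min})$. The factor $\mu_k\in[\mu_{\min},\mu_{\max}]$ is lowered after a unit step and raised otherwise. Our upper bounds apply to any rule for which
$$
B_k\succeq aI\quad\text{for all }k,
$$
with some $a>0$. The rule of [1] gives $a=\mu_{\min}\tau_{\min}$.

### 2.4 One-step estimates

Every iteration satisfies
$$
\delta_k\ge\frac{\alpha t_k}{2}W_k,\qquad t_k\ge t_{\min}:=\min\{1,\beta a/L\},\qquad h(x^{k+1})\le m_k+L\|v^k\|^2, \tag{3}
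$$
and, for every $z$,
$$
h(x^{k+1})-h(z)\le (q^k)^T(x^k-z)+L\|v^k\|^2. \tag{4}
$$
These are routine, and are proved in §A.1.

### 2.5 Related work

Rates for variable metric descent methods on general convex problems are of two kinds. The first kind allows arbitrary bounded metrics and gives $O(D^2/N)$, where $D$ bounds the distance to the solution set over the whole initial sublevel set. See Scheinberg and Tang [17] and Lee and Wright [11]. The number $D$ can be infinite, and is not controlled by the initial distance.

The second kind does without $D$ by restricting the metrics. One condition, used by Combettes and Vũ [4], is $B_{k+1}\preceq(1+\zeta_k)B_k$ with $\zeta_k\ge0$ summable. Another, used by Bonettini and coauthors [2, 3], confines the spectrum of $B_k$ to $[\kappa_k^{-1/2},\kappa_k^{1/2}]$ with $\sum_k(\kappa_k-1)<\infty$. Salzo [16], whose work is closest to ours, treats conditions of both types together with several line searches. Recent work on learned metrics still relies on this framework [18].

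We know of no earlier rate for these methods that allows arbitrary bounded metrics and is free of both $D$ and the dimension, nor of a lower bound showing that $1/N$ then fails. Richtárik and Qian [15] meet a related difficulty for a different method in a general norm. They prove $O(N^{-1/3})$ without a distance bound and ask whether the loss is real.

Other algorithms have faster guarantees. Proximal bundle methods with a scalar proximal parameter are analyzed in [7, 12]. Accelerated quasi-Newton methods with extragradient steps and specially designed matrix updates appear in [10, 13]. These results do not cover OSMM.

Several of our tools are standard. The potential in §3.1 has the form used for the proximal point method [9], and absorbing errors into the objective decrease is as in [16]. We view a variable metric step as a Euclidean step with a relative error; compare [6]. The examples use one new coordinate per step, as in [14], and the interpolation theorem of [19]. The device in §3.4 is vanishing Tikhonov regularization; see, for example, [5].

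## 3 Convergence

We first prove a bound for every run and deduce rates from it. We then state the matching lower bounds, whose construction is in §4.

### 3.1 A bound for every run

Choose reference matrices $Q_0\succeq Q_1\succeq\cdots\succeq I$ and numbers $b_k\ge a_k\ge a$ with
$$
a_kQ_k\preceq B_k\preceq b_kQ_k.
$$
These appear only in the analysis, and the main case is $Q_k=I$. Define
$$
u_k=\frac{t_k}{\sqrt{a_kb_k}},\qquad w_k=\frac{t_k}{\alpha}\left(\frac1{\sqrt{a_k}}-\frac1{\sqrt{b_k}}\right)^2,
$$
$$
T_0=\frac{2}{\alpha a}\left(1+\frac La\right),\qquad T_{k+1}=T_k+u_k+w_k,
$$
and
$$
\Pi_N=\prod_{k<N}\left(1-\frac{u_k}{T_{k+1}}\right)=\frac{T_0}{T_N}\prod_{k<N}\left(1+\frac{w_k}{T_k}\right). \tag{5}
$$
The starting point enters through
$$
C(z)=2\left(h(x^0)-h(z)\right)+\frac{\|x^0-z\|_{Q_0}^2}{2T_0}.
$$

**Theorem 1.** *For every run of OSMM, every $N$, and every $z$ with $h(z)\le h(x^N)$,*
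$$
h(x^N)-h(z)+\frac{\|x^N-z\|_{Q_N}^2}{2T_N}\le C(z)\,\Pi_N. \tag{6}
$$

*Proof.* For $k\le N$ put $\Delta_k=h(x^k)-h(z)\ge0$ and $\rho_k=\frac12\|x^k-z\|_{Q_k}^2$. Fix $k<N$ and split the step as
$$
t_kv^k=-u_kQ_k^{-1}q^k+\omega,\qquad \omega=t_k\left(I-\frac{Q_k^{-1}B_k}{\sqrt{a_kb_k}}\right)v^k.
$$
The matrix $Q_k^{-1}B_k$ is self-adjoint for the $Q_k$ inner product, with spectrum in $[a_k,b_k]$. The function $\lambda\mapsto(1-\lambda/\sqrt{a_kb_k})^2/\lambda$ is convex, and equals $(a_k^{-1/2}-b_k^{-1/2})^2$ at both ends of this interval. With (3), this gives
$$
\|\omega\|_{Q_k}^2\le t_k^2\left(a_k^{-1/2}-b_k^{-1/2}\right)^2W_k=\alpha t_kw_kW_k\le2w_k\delta_k.
$$

Now expand $\|x^{k+1}-z\|_{Q_k}^2$. Using $Q_{k+1}\preceq Q_k$, inequality (4), and the Cauchy–Schwarz inequality, we get
$$
\rho_{k+1}\le\rho_k-u_k\Delta_{k+1}+2\sqrt{w_k\delta_k\rho_k}+u_kL\|v^k\|^2+\frac{t_k^2}{2}\|v^k\|_{Q_k}^2.
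$$
Since $\|v^k\|^2\le\|v^k\|_{Q_k}^2\le W_k/a$ and $u_k\le t_k/a$, the last two terms sum to at most
$$
\left(\frac La+\frac12\right)\frac{t_kW_k}{a}\le T_0\delta_k.
$$
The square root term satisfies
$$
2\sqrt{w_k\delta_k\rho_k}\le(T_k+w_k)\delta_k+\frac{w_k}{T_k}\rho_k.
$$
Substituting $\delta_k=\Delta_k-\Delta_{k+1}$ yields
$$
\rho_{k+1}+(T_0+T_{k+1})\Delta_{k+1}\le\left(1+\frac{w_k}{T_k}\right)\rho_k+(T_0+T_k+w_k)\Delta_k.
$$

Let $V_k=\rho_k+(T_0+T_k)\Delta_k$. Because $\Delta_k\ge0$, the last inequality gives $V_{k+1}\le(1+w_k/T_k)V_k$. By (5),
$$
V_N/T_N\le\Pi_NV_0/T_0=C(z)\Pi_N.
$$
The left-hand side of (6) is at most $V_N/T_N$. ∎

### 3.2 Rates

Let $\kappa_k=b_k/a_k$ and $\gamma_k=\gamma(\kappa_k)$, where
$$
\gamma(\kappa)=\frac{\alpha\sqrt\kappa}{\alpha\sqrt\kappa+(\sqrt\kappa-1)^2}.
$$
Then $u_k=\gamma_k(T_{k+1}-T_k)$. Since $2u_k+\alpha w_k=t_k(1/a_k+1/b_k)$ and $\alpha\le2$, we also have
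$$
\frac{t_{\min}}{2a_k}\le T_{k+1}-T_k\le T_0. \tag{7}
$$
It follows that
$$
\prod_{k<N}\left(\frac{T_k}{T_{k+1}}\right)^{\gamma_k}\le\Pi_N\le\prod_{k<N}\left(\frac{T_k+T_0}{T_{k+1}+T_0}\right)^{\gamma_k}. \tag{8}
$$
The left inequality is $s^{\gamma}\le1-\gamma(1-s)$, applied to each factor. The right one uses $1-s\le e^{-s}$ and
$$
\frac{T_{k+1}-T_k}{T_{k+1}}\ge\frac{T_{k+1}-T_k}{T_k+T_0}\ge\log\frac{T_{k+1}+T_0}{T_k+T_0}.
$$

**Convergence of objective values.** Suppose each $B_k$ has condition number at most $\kappa$. Take $Q_k=I$, let $a_k$ be the smallest eigenvalue of $B_k$, and let $b_k=\kappa a_k$. For $h(z)\le h(x^N)$, inequalities (6)–(8) give
$$
h(x^N)-h(z)\le C(z)\left(1+\frac{t_{\min}}{4T_0}\sum_{k<N}\frac1{a_k}\right)^{-\gamma(\kappa)}. \tag{9}
$$
If $\sum_k1/a_k=\infty$, then $\lim_Nh(x^N)\le h(z)$ for every $z$. So $h(x^N)\to h^\star$, whether or not the infimum is finite or attained.

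In the setting of [1] the matrices $B_k$ are bounded. For any minimizer $x^\star$, (9) then reads
$$
h(x^N)-h^\star=O\!\left(C(x^\star)N^{-\gamma(\kappa)}\right).
$$
Boundedness can be relaxed. The rule in §2.3 always gives $\kappa\le1+n/\mu_{\min}$, since $\|H_k\|\le\operatorname{Tr}H_k$. With that rule, the objective values therefore converge to $h^\star$ whenever $\sum_k1/(1+\|H_k\|)=\infty$.

**Convergence of tentative steps.** If $h^\star$ is finite, (3) gives
$$
\sum_{k\ge N}\|v^k\|^2\le\frac{2\,(h(x^N)-h^\star)}{\alpha a\,t_{\min}}.
$$
In particular $v^k\to0$. This recovers the remaining conclusion of [1, §3.1].

**When the rate is $1/N$.** Return to general $Q_k$. Suppose the $a_k$ are bounded above and
$$
\sum_{k\ge1}\frac{(\kappa_k-1)^2}{k}<\infty. \tag{10}
$$
By (7), $T_k$ grows linearly. Also $w_k\le(\kappa_k-1)^2/(4\alpha a)$. The last product in (5) is therefore bounded, and $\Pi_N=O(1/N)$.

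For bounded metrics, condition (10) contains both conditions of §2.5. This is immediate when $\sum_k(\kappa_k-1)<\infty$. When $B_{k+1}\preceq(1+\zeta_k)B_k$, take $Q_k$ to be a fixed large multiple of $B_k\prod_{j\ge k}(1+\zeta_j)$, and decrease $a$ if necessary. Then $\kappa_k=1$. Condition (10) is much weaker than these: it allows $\kappa_k-1$ to decay like $(\log k)^{-p}$ for any $p>1/2$.

### 3.3 The exact worst case

We now fix $\kappa_0\ge\kappa_1\ge\cdots\ge1$ and normalize the metrics by taking
$$
Q_k=I,\qquad a_k=\kappa_k^{-1/2},\qquad b_k=\kappa_k^{1/2},\qquad 0<a\le a_0. \tag{11}
$$

**Theorem 2.** *Let $N\ge1$ and $L\ge10$. There are an instance in dimension $2N+1$ with compact sublevel sets, a minimizer $x^\star$, and matrices $0\preceq H_k\preceq(b_k-a_k)I$ of rank at most one, with the following property. For every memory $M$, OSMM with minorant (1) and $\lambda_k=a_k$ takes $N$ unit steps, and*
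$$
h(x^N)-h^\star\ge\frac{\alpha}{25}\,C(x^\star)\,\Pi_N.
$$

To compare with the bounds that use a sublevel set, fix $M$ and $D\in[1,\infty]$. Let $\mathcal E_N(D)$ be the supremum of $h(x^N)-h^\star$ over all dimensions, instances, and runs with $a_kI\preceq B_k\preceq b_kI$ for which some minimizer $x^\star$ satisfies
$$
\|x^0-x^\star\|\le1,\qquad h(x^0)-h^\star\le1,\qquad \sup_{h(x)\le h(x^0)}\|x-x^\star\|\le D.
$$

**Theorem 3.** *For $L\ge10$ and all $N\ge1$,*
$$
\mathcal E_N(D)\asymp\min\left\{\exp\left(-\sum_{k<N}\frac{\gamma(\kappa_k)}{k+1}\right),\ \frac{D^2}{N}\right\},
$$
*where the ratio of the two sides lies between positive constants that depend only on $\alpha$, $\beta$, $L$, and $\kappa_0$.*

The proof is in §A.2. The upper bound $D^2/N$ is of the known type [11, 17]. We note three consequences.

**Constant condition number.** If $\kappa_k=\kappa$, then
$$
\mathcal E_N(D)\asymp\min\{N^{-\gamma(\kappa)},D^2/N\}.
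$$
So for every $\kappa>1$, the radius $D$ in the known bounds cannot be replaced by the initial distance. With the default $\alpha=0.05$ of [1] and $\kappa=4$, the exponent is $1/11$.

**Decreasing condition numbers.** On $[1,\kappa_0]$ we have $1-\gamma(\kappa)\asymp(\kappa-1)^2$. Hence $\mathcal E_N(\infty)=O(1/N)$ if and only if (10) holds.

**No oracle part.** When $f=0$, OSMM is the variable metric proximal point method. Then $t_k=1$ and $\delta_k\ge W_k$, so (3) and (4) hold with $\alpha=2$, $L=0$, and $t_{\min}=1$. The proofs of Theorems 1–3 apply with these values, omitting the second block of variables in §4. The exact exponent for that method is therefore $2\sqrt\kappa/(1+\kappa)$.

### 3.4 Restoring the rate

The slow runs move away from the starting point, and a small penalty prevents this. Let
$$
A_0=1/a,\qquad A_{k+1}=A_k+\frac{\alpha t_k}{4\|B_k\|}.
$$
In iteration $k$, replace $g(x)$ by $g(x)+\|x-x^0\|^2/(2A_k)$, in both the tentative update and the line search. We call this *anchored* OSMM. It still solves one structured problem per iteration and does not need $L$, but $h$ need not decrease at every step.

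**Theorem 4.** *For any metrics $B_k\succeq aI$ and any $z$ with $h(z)\le h(x^0)$, anchored OSMM satisfies*
$$
h(x^N)-h(z)\le\frac1{A_N}\max\left\{2\|x^0-z\|^2,\ \frac2a\left(1+\frac La\right)\left(h(x^0)-h(z)\right)\right\}.
$$

For bounded metrics $A_N$ grows linearly, so the rate is $1/N$. The proof is in §A.3.

## 4 Worst-case examples

In this section we prove Theorem 2. The variable has two blocks, $x=(\xi,y)\in\mathbf R^{N+1}\times\mathbf R^N$. In the first block, each step pushes the iterate radially away from the minimizer and then takes a proximal step. The second block wastes predicted decrease, to the extent that the line search allows.

With (11) and unit steps,
$$
u_k=1,\qquad w_k=(a_k+b_k-2)/\alpha,\qquad T_0\ge1.
$$
Put $\epsilon_k=w_k/T_k$ and $P_k=\prod_{j<k}(1+\epsilon_j)$. Both $w_k$ and $\epsilon_k$ are nonincreasing, and
$$
T_{k+1}=(1+\epsilon_k)T_k+1,\qquad \Pi_k=P_kT_0/T_k. \tag{12}
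$$
In either block, $e_0,e_1,\ldots$ denotes the standard basis.

### 4.1 The first block

**Scalars.** Set $U_N=T_N+N/2$, and define $U_k>0$ for $k=N-1,\ldots,0$ by
$$
\left(1+\epsilon_k-\frac{\epsilon_k}{2T_k}\right)U_k=U_{k+1}+\frac{T_{k+1}-1/2}{N}. \tag{13}
$$
Let $\sigma_k=\epsilon_kU_k/T_k+1/N$ for $k<N$, and $\sigma_N=1/N$. Since $U_{k+1}\le(1+\epsilon_k)U_k$, equation (12) shows that $U_k/T_k$ is nonincreasing. Hence $\sigma_k$ is nonincreasing. Using (12), we can rewrite (13) as
$$
(1+\epsilon_k)^2U_k=U_{k+1}+(T_{k+1}-1/2)\,\sigma_k. \tag{14}
$$

We will need the bound
$$
U_0\le5T_0/\Pi_N. \tag{15}
$$
To prove it, let $\hat P_k=\prod_{j<k}(1+\epsilon_j-\epsilon_j/(2T_j))$. By (12),
$$
\frac{\hat P_k}{P_k}=\prod_{j<k}\left(1-\frac{\epsilon_j}{2T_j(1+\epsilon_j)}\right)\ge1-\frac12\sum_{j<k}\left(\frac1{T_j}-\frac1{T_{j+1}}\right)\ge\frac12.
$$
So $T_k/\hat P_k\le2T_0/\Pi_k\le2T_0/\Pi_N$ for $k\le N$. Unrolling (13), and using $U_N\le3T_N/2$, gives
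$$
U_0\le\frac{U_N}{\hat P_N}+\frac1N\sum_{k=1}^N\frac{T_k}{\hat P_k}\le\frac{5T_0}{\Pi_N}.
$$

**The function.** Let $\pi_0=1/\sigma_0$, and $\pi_i=1/\sigma_i-1/\sigma_{i-1}\ge0$ for $1\le i\le N$. Define
$$
p^k=\sigma_k\sum_{i\le k}\sqrt{\pi_i}\,e_i,\qquad g_1(\xi)=\max\{0,(p^0)^T\xi,\ldots,(p^N)^T\xi\}.
$$
These vectors satisfy $(p^j)^Tp^i=\sigma_{\max\{i,j\}}$.

**The iterates.** Set $\xi^N=Np^N$, and define the earlier points backward from
$$
\xi^{k+1}=(1+\epsilon_k)\xi^k-p^k. \tag{16}
$$
Then $\xi^k$ is a nonnegative combination of $p^k,\ldots,p^N$. For $i\ge k$ we have $(p^j)^Tp^i\le\sigma_i$, with equality when $j\le k$. Therefore
$$
F_k:=g_1(\xi^k)=(p^j)^T\xi^k\quad\text{for all }j\le k. \tag{17}
$$
In particular $p^k\in\partial g_1(\xi^{k+1})$. At the last point, $F_N=1$ and $\|\xi^N\|^2=N$.

Equations (16) and (17) give
$$
(1+\epsilon_k)F_k=F_{k+1}+\sigma_k,\qquad(1+\epsilon_k)^2\|\xi^k\|^2=\|\xi^{k+1}\|^2+2F_{k+1}+\sigma_k. \tag{18}
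$$
By (12) and (18), the sequence $\frac12\|\xi^k\|^2+T_kF_k$ satisfies recursion (14). It equals $U_N$ at $k=N$, so
$$
U_k=\tfrac12\|\xi^k\|^2+T_kF_k,\qquad 0\le k\le N. \tag{19}
$$

The decrease of $g_1$ in step $k$ is thus
$$
d_k:=F_k-F_{k+1}=\sigma_k-\epsilon_kF_k=\frac{w_k\|\xi^k\|^2}{2T_k^2}+\frac1N.
$$
It is positive. It is also nonincreasing, because $\|\xi^{k+1}\|\le(1+\epsilon_k)\|\xi^k\|$ by (18), while $T_{k+1}\ge(1+\epsilon_k)T_k$. Finally, (16) and (17) give
$$
-(p^k)^T(\xi^{k+1}-\xi^k)=d_k,\qquad\|p^k+\xi^{k+1}-\xi^k\|^2=\epsilon_k^2\|\xi^k\|^2\le2w_kd_k. \tag{20}
$$

### 4.2 The second block

**The iterates.** Let $s_k=\sqrt{(2/\alpha-1)d_k}$ for $k<N$, and $s_N=0$. This sequence is nonincreasing. Put $y^k=\sum_{i=k}^{N-1}s_ie_i$, so $y^N=0$.

**The structured function.** Let $r^0=-s_0e_0$, and $r^k=(s_k^2/s_{k-1})e_{k-1}-s_ke_k$ for $0<k<N$. Then $(r^k)^Ty^j$ is $-s_k^2$ when $j=k$, and zero otherwise. So
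$$
g_2(y)=\max\{0,(r^0)^Ty,\ldots,(r^{N-1})^Ty\}
$$
vanishes at every $y^j$, and $r^k\in\partial g_2(y^{k+1})$.

**The oracle function.** Let $c^k=s_ke_k-r^k$ for $k<N$, and $c^N=0$. Then $\|c^k\|^2\le5s_k^2$, and
$$
(c^k)^Ty^j=\begin{cases}s_k^2,&j<k,\\2s_k^2,&j=k,\\0,&j>k.\end{cases}
$$

We use the smooth convex interpolation theorem of Taylor, Hendrickx, and Glineur [19]. Given finitely many triples $(y^k,c^k,f_k)$, there is a convex function with $L$-Lipschitz gradient, values $f_k$, and gradients $c^k$ at the points $y^k$, if and only if
$$
f_j-f_k-(c^k)^T(y^j-y^k)\ge\frac1{2L}\|c^j-c^k\|^2\quad\text{for all }j\ne k.
$$
Take $f_k=s_k^2$. The left-hand side equals $s_j^2$ for $j<k$, and $s_j^2+s_k^2$ for $j>k$. In both cases it is at least
$$
\max\{s_j^2,s_k^2\}\ge\|c^j-c^k\|^2/20.
$$
We obtain a convex $f$ on $\mathbf R^N$ with $10$-Lipschitz gradient. Since $f(0)=0$ and $\nabla f(0)=0$, it is nonnegative.

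For $j\le k$, the tangent to $f$ at $y^j$ takes the value $-s_j^2$ at $y^{k+1}$. This is largest for $j=k$. Hence $c^k$ is a subgradient of the minorant (1) at $y^{k+1}$, whatever the memory.

### 4.3 The run

**Problem instance.** The oracle part is $f(y)$, and the structured part is $g(\xi,y)=g_1(\xi)+g_2(y)$. Then $x^\star=0$ is a minimizer and $h^\star=0$. We show that OSMM can generate the points $x^k=(\xi^k,y^k)$.

**Curvature estimates.** Fix $k<N$ and put
$$
v=x^{k+1}-x^k=(\xi^{k+1}-\xi^k,\,-s_ke_k),\qquad q=(p^k,\,c^k+r^k)=(p^k,\,s_ke_k).
$$
By §4.1 and §4.2, $q\in\partial(l_k+g)(x^{k+1})$. By (20),
$$
W:=-q^Tv=d_k+s_k^2=2d_k/\alpha,\qquad\|q+v\|^2\le2w_kd_k=(a_k+b_k-2)W.
$$
Since $a_kb_k=1$, the last inequality says $(q+a_kv)^T(q+b_kv)\le0$. With $\eta=-q-a_kv$, this becomes
$$
\|\eta\|^2\le(b_k-a_k)\,\eta^Tv.
$$
If $\eta=0$, take $H_k=0$. Otherwise $\eta^Tv>0$, and we use the symmetric rank-one formula $H_k=\eta\eta^T/(\eta^Tv)$. In both cases
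$$
0\preceq H_k\preceq(b_k-a_k)I,\qquad(H_k+a_kI)v=-q.
$$
So $x^{k+1}$ is the tentative iterate from $x^k$, and $W_k=W$.

**Line search.** The unit step passes test (2), because
$$
h(x^k)-h(x^{k+1})=d_k+s_k^2-s_{k+1}^2\ge d_k=\frac\alpha2W_k.
$$

**Result.** Since $\sum_kd_k\le F_0$, both $h(x^0)=F_0+s_0^2$ and $\|y^0\|^2$ are at most $2F_0/\alpha$. Using $T_0\ge1$, (19), and (15),
$$
C(0)\le\frac{5F_0}{\alpha}+\frac{\|\xi^0\|^2}{2T_0}\le\frac{5U_0}{\alpha T_0}\le\frac{25}{\alpha\Pi_N}.
$$
On the other hand, $h(x^N)-h^\star=F_N=1$.

To make the sublevel sets compact, add to $g$ the indicator of any closed ball about the origin that contains $x^0,\ldots,x^N$. The values and subgradients used above remain valid, so the run is unchanged. This proves Theorem 2. ∎

**The trust parameter rule.** When $\kappa_k$ is constant, this run can also be produced with the rule of §2.3. Append a coordinate that stays at zero, and give $H_k$ the diagonal entry there that makes its trace $b_0-a_0$. The rank is then at most two. With $\mu_0=\mu_{\min}=a_0/((b_0-a_0)/n+\tau_{\min})$, the rule returns $\lambda_k=a_0$ at every step.

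## A Appendix

### A.1 Proof that the one-step estimates hold

We first check that $\operatorname{dom}g\subseteq\Omega$. Otherwise, the segment from $x^0$ to some point of $\operatorname{dom}g$ has a first point $\bar x$ outside $\Omega$. On $[x^0,\bar x)$, the function $g$ is bounded above by convexity, and $f$ is bounded above because its gradient is Lipschitz. Closedness of the sublevel sets then gives $h(\bar x)<\infty$, a contradiction. So the segment from $x^k$ to $x^{k+1/2}$ lies in $\Omega$.

The minorant $l_k$ is finite near $x^k$, so it has a subgradient there. This is also a subgradient of $f$, and so equals $\nabla f(x^k)$. Thus $l_k$ lies above the tangent to $f$ at $x^k$.

Since $q^k\in\partial(l_k+g)(x^{k+1/2})$ and $l_k\le f$, every $z$ satisfies
$$
h(z)\ge m_k+(q^k)^T(z-x^{k+1/2})=m_k+W_k+(q^k)^T(z-x^k). \tag{21}
$$
Taking $z=x^k$ shows that the predicted decrease $\hat\delta=h(x^k)-m_k$ is at least $W_k$. The quadratic upper bound on $f$ and the tangent bound on $l_k$ give
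$$
\phi_k(t)\le h(x^k)-t\hat\delta+\frac{Lt^2}{2}\|v^k\|^2. \tag{22}
$$

If $t$ fails test (2), then (22) and $\alpha W_k\le\hat\delta$ imply $\hat\delta<Lt\|v^k\|^2$. As $\hat\delta\ge a\|v^k\|^2$, this forces $t>a/L$. Hence the line search stops with $t_k\ge t_{\min}$. Convexity of $g$ gives $h(x^{k+1})\le\phi_k(t_k)$, and so $\delta_k\ge\alpha t_kW_k/2$.

If $t_k=1$, then (22) gives $h(x^{k+1})\le m_k+L\|v^k\|^2/2$. If $t_k<1$, the unit step failed, so
$$
h(x^{k+1})\le h(x^k)=m_k+\hat\delta<m_k+L\|v^k\|^2.
$$
This proves (3). Combining its last inequality with (21) gives (4). ∎

### A.2 Proof that the worst case has the stated order

We prove Theorem 3, taking $a=a_0$. All constants below depend only on $\alpha$, $\beta$, $L$, and $\kappa_0$. Write
$$
\Gamma_N=\exp\left(-\sum_{k<N}\frac{\gamma_k}{k+1}\right).
$$

**The product.** By (7), the increments of $T_k$ lie in $[t_{\min}/2,T_0]$. So each of $\log T_k$ and $\log(T_k+T_0)$ has the form $\sum_{j=1}^k1/j+\chi_k$, with $|\chi_k|$ at most a constant $\chi$. The numbers $\gamma_k\in[0,1]$ are monotone, so summation by parts gives
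$$
\Big|\sum_{k<N}\gamma_k(\chi_{k+1}-\chi_k)\Big|\le3\chi.
$$
By (8), $\Pi_N\asymp\Gamma_N$ for every run.

**Upper bounds.** Theorem 1 now gives $\mathcal E_N(D)=O(\Gamma_N)$.

For the other bound, let $\Delta_k=h(x^k)-h^\star$. By (4),
$$
\Delta_{k+1}\le D\sqrt{b_0W_k}+LW_k/a.
$$
We have $W_k\le2\delta_k/(\alpha t_{\min})$ and $\delta_k\le1\le D$. Hence $\Delta_{k+1}^2\le KD^2\delta_k$ for a constant $K\ge1$. When $\Delta_{k+1}>0$, this gives
$$
\frac1{\Delta_{k+1}}-\frac1{\Delta_k}=\frac{\delta_k}{\Delta_{k+1}(\Delta_{k+1}+\delta_k)}\ge\frac1{KD^2+\Delta_{k+1}}\ge\frac1{2KD^2}.
$$
So $\Delta_N\le2KD^2/N$.

**Lower bound.** Let $T_k$, $P_k$, and $\Pi_k$ be as in §4. Let $J\le N$ be the largest index with $P_J\le D^2$, which exists because $P_0=1$.

Apply the construction of §4 with the same $a$, but with $\kappa_k$ replaced by $1$ for $k\ge J$. Its metrics still obey the original bounds. Marking its quantities with a prime, we have
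$$
T_k'\le T_k,\qquad P_k'=P_{\min\{k,J\}}.
$$

Replacing $f$ and $g$ by $R^{-2}f(R\,\cdot)$ and $R^{-2}g(R\,\cdot)$, and $x^0$ by $x^0/R$, divides the iterates by $R$. It leaves $L$, the metrics, and the step sizes unchanged. Choose $R$ so that $C(0)=1/(2T_0)$. Then $\|x^0\|\le1$ and $h(x^0)-h^\star\le1$.

By Theorem 1 and (12), $\|x^k\|^2\le P_k'\le P_J\le D^2$ for $k\le N$. We may therefore take the ball in §4.3 to have radius $\sqrt{P_J}$, and the run belongs to the class defining $\mathcal E_N(D)$. Theorem 2 gives
$$
\mathcal E_N(D)\ge\frac{\alpha\,\Pi_N'}{50\,T_0}\ge\frac{\alpha P_J}{50\,T_N}.
$$

If $J=N$, the right-hand side is $\alpha\Pi_N/(50T_0)$, which is of order $\Gamma_N$. If $J<N$, then $P_J\ge P_{J+1}/2>D^2/2$, since $\epsilon_J\le1$ by (7). As $T_N\le(N+1)T_0$, the right-hand side is then at least a constant times $D^2/N$. ∎

### A.3 Proof that anchoring restores the rate

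We prove Theorem 4. Let $h_k(x)=h(x)+\|x-x^0\|^2/(2A_k)$ and $R=\|x^0-z\|$. Put $\bar A=(2/a)(1+L/a)$, and let $\bar Y$ be the maximum in the statement of the theorem. Define
$$
Y_k=A_k\left(h_k(x^k)-h(z)\right),\qquad Y_k'=A_k\left(h_k(x^{k+1})-h(z)\right),\qquad\nu_k=\frac{A_{k+1}}{A_k}-1\le\frac14.
$$
Since $h\le h_N$, it suffices to show by induction that $Y_k\le\bar Y$.

The estimates (3) apply to $h_k$ in iteration $k$, so $Y_k'\le Y_k$. Since $h_{k+1}\le h_k$, we also have $Y_{k+1}\le(1+\nu_k)Y_k'$. Together these give $Y_k\le A_k(h(x^0)-h(z))$ for all $k$. This settles $k=0$. It also settles the induction step when $A_k<2L/a^2$, because then $A_{k+1}\le\bar A$.

Suppose $A_k\ge2L/a^2$. Then $L\|v^k\|^2\le A_k\|B_k\|W_k/2$. The anchored model is a $(1/A_k)$-strongly convex minorant of $h_k$, with value $m_k$ and subgradient $q^k$ at $x^{k+1/2}$. Hence
$$
h_k(z)\ge m_k-\frac{A_k}{2}\|q^k\|^2\ge m_k-\frac{A_k}{2}\|B_k\|W_k.
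$$
With (3), this gives
$$
h_k(x^{k+1})-h_k(z)\le A_k\|B_k\|W_k\le\frac{h_k(x^k)-h_k(x^{k+1})}{2\nu_k}.
$$
Multiplying by $A_k$ and rearranging, we get $Y_k'\le(Y_k+\nu_kR^2)/(1+2\nu_k)$. Since $Y_k\le\bar Y$ and $R^2\le\bar Y/2$,
$$
Y_{k+1}\le\frac{(1+\nu_k)(1+\nu_k/2)}{1+2\nu_k}\,\bar Y\le\bar Y.
$$
This completes the induction. ∎

## References

1. Shen, X., Ali, A., Boyd, S.: Minimizing oracle-structured composite functions. arXiv:2105.14153 (2021)
2. Bonettini, S., Loris, I., Porta, F., Prato, M.: Variable metric inexact line-search-based methods for nonsmooth optimization. SIAM Journal on Optimization 26 (2016)
3. Bonettini, S., Prato, M.: New convergence results for the scaled gradient projection method. Inverse Problems 31 (2015)
4. Combettes, P.L., Vũ, B.C.: Variable metric forward–backward splitting with applications to monotone inclusions in duality. Optimization 63 (2014)
5. Cominetti, R., Peypouquet, J., Sorin, S.: Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization. Journal of Differential Equations 245 (2008)
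6. de Klerk, E., Glineur, F., Taylor, A.B.: Worst-case convergence analysis of inexact gradient and Newton methods through semidefinite programming performance estimation. SIAM Journal on Optimization 30 (2020)
7. Díaz, M., Grimmer, B.: Optimal convergence rates for the proximal bundle method. arXiv:2105.07874 (2021)
8. Fletcher, R.: A new low rank quasi-Newton update scheme for nonlinear programming. In: IFIP Conference on System Modeling and Optimization, pp. 275–293. Springer (2005)
9. Güler, O.: On the convergence of the proximal point algorithm for convex minimization. SIAM Journal on Control and Optimization 29 (1991)
10. Jiang, R., Mokhtari, A.: Accelerated quasi-Newton proximal extragradient: faster rate for smooth convex optimization. arXiv:2306.02212 (2023)
11. Lee, C.P., Wright, S.J.: Inexact successive quadratic approximation for regularized optimization. Computational Optimization and Applications 72, 641–674 (2019)
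12. Liao, F.Y., Zheng, Y.: Revisiting proximal bundle methods: improved rates under Hölder smoothness. arXiv:2609.15806 (2026)
13. Mokhtari, A., Patitucci, F.: Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse. arXiv:2610.40608 (2026)
14. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
15. Richtárik, P., Qian, X.: Broximal gradient descent in general norms: convergence without Fejér monotonicity. arXiv:2611.24645 (2026)
16. Salzo, S.: The variable metric forward-backward splitting algorithm under mild differentiability assumptions. SIAM Journal on Optimization 27 (2017)
17. Scheinberg, K., Tang, X.: Practical inexact proximal quasi-Newton method with global complexity analysis. Mathematical Programming 160, 495–529 (2016)
18. Suzuki, Y., Ono, S.: Learning variable metrics for convergent proximal splitting algorithms. arXiv:2610.22204 (2026)
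19. Taylor, A.B., Hendrickx, J.M., Glineur, F.: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Mathematical Programming 161, 307–345 (2017)
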